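\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}
\usepackage[a4paper,margin=2.5cm]{geometry}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\clip}{clip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp bounds on the size and depth of monotone neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mikulincer and Reichman proved that a threshold network with non-negative weights, four layers and $(d+2)n$ neurons can interpolate any monotone data set of $n$ points in $\RR^d$, and asked whether three layers are enough. We show that they are not, for every $d\geq 3$ and every monotone activation. We also reduce the number of neurons to $(d+5)n/2$, and prove that $(1-o(1))\lfloor d/2\rfloor n$ neurons may be needed at any depth. The previous lower bound was of order $n$. Finally, we construct a continuous monotone function on $[0,1]^d$ which unrestricted threshold networks approximate with $O(d^6\log d)$ neurons, while monotone ones need $d^d$. This improves on the bound $e^{\Omega(\sqrt d)}$ that follows from monotone circuit complexity, and we show that it is optimal up to a constant factor in the exponent.
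\end{abstract}

\section{Introduction}
In many prediction problems it is known in advance that raising a feature cannot lower the outcome. To make this precise, write $[x]_i$ for the $i^{\mathrm{th}}$ coordinate of $x\in\RR^d$, and write $x\leq y$ when $[x]_i\leq [y]_i$ for all $i$. A function $f$ is \emph{monotone} when
\[
x\leq y\implies f(x)\leq f(y).
\]
The simplest way to make a neural network respect this order is to use non-decreasing activations and to forbid negative weights, leaving the biases free. The result is called a \emph{monotone network}. It is a \emph{monotone threshold network} when the activation is the function $\sigma$ that equals $1$ on $[0,\infty)$ and $0$ elsewhere.

Mikulincer and Reichman \cite{MR} studied what this restriction costs. They proved that depth $4$ suffices to interpolate monotone data and to approximate monotone functions, that depth $2$ does not, and that some monotone functions become much more expensive once negative weights are removed. Their work leaves three gaps. The least depth could be $3$ or $4$. The number of neurons needed for $n$ points could be anywhere from about $n$ to about $dn$. The loss in efficiency is at least $e^{d^\alpha}$, for some $\alpha>0$, and could be far larger. In this paper we close these gaps.

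\subsection{Our contributions}
\paragraph{On the depth and size of interpolating networks}
A \emph{monotone data set} $(x_i,y_i)_{i\in[n]}$ consists of distinct points $x_i\in\RR^d$ and real labels $y_i$, such that $x_i\leq x_j$ implies $y_i\leq y_j$. A network $N$ \emph{interpolates} it if $N(x_i)=y_i$ for all $i$. By \cite[Theorem 3]{MR}, a monotone threshold network with $4$ layers and $(d+2)n$ neurons can always do so. It is asked in \cite{MR} whether $3$ layers would suffice, for interpolation or for universal approximation. Our first result answers both questions.

\begin{theorem}\label{thm:depth}
Let $d\geq3$, and consider monotone networks with at most $3$ layers, any number of neurons, and arbitrary non-decreasing activations.
\begin{itemize}
\item There are a $7$-Lipschitz monotone function $f:[0,1]^d\to[0,1]$ and eight points in $[0,1]^d$, such that every such network $N$ has $|N(x)-f(x)|\geq\frac1{10}$ at one of these points.
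\item If $d\geq q^2$ for an integer $q\geq2$, there is a $3$-Lipschitz monotone function $f:[0,1]^d\to[0,1]$ such that every such network has $|N(x)-f(x)|\geq\frac12-\frac1{q+1}$ for some $x\in[0,1]^d$.
\end{itemize}
\end{theorem}

Thus the least depth is exactly $4$ in every dimension $d\geq3$. In high dimensions, three layers may do hardly better than the constant function $\frac12$.

The size of the construction in \cite{MR} can be improved, by a factor that tends to $2$ with the dimension, and this is the limit.

\begin{theorem}\label{thm:size}
Every monotone data set of $n$ points in $\RR^d$ is interpolated by a monotone threshold network with $4$ layers and at most $\frac{d+5}{2}\,n$ neurons.

Conversely, let $d\geq3$, $n\geq4d$ and $r=\lceil\log_2d\rceil$. There is a monotone data set of $n$ points in $\RR^d$, with labels in $\{0,1\}$, for which every interpolating monotone threshold network, of any depth, has at least
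\begin{equation}\label{eq:sizelower}
\Big\lfloor\frac d2\Big\rfloor\, n\,\Big(1-2\,(2/n)^{1/r}\Big)^r
\end{equation}
neurons in its first layer.
\end{theorem}

By Bernoulli's inequality, the last factor in \eqref{eq:sizelower} is at least $1-\eps$ once $n\geq2(2r/\eps)^r$, which is $d^{O(\log\log d)}$ for fixed $\eps$. So for large data sets the worst-case cost is $\frac d2+O(1)$ neurons per point. The earlier lower bound, \cite[Lemma 4]{MR}, is about one neuron per point and does not grow with the dimension.

\paragraph{The cost of giving up negative weights}
By \cite[Theorem 6]{MR}, there is a monotone function on $[0,1]^d$ that general threshold networks approximate to any fixed accuracy with $\mathrm{poly}(d)$ neurons, while monotone threshold networks need $e^{d^\alpha}$ neurons to reach an error below $\frac12$. The proof is a reduction to monotone Boolean circuits. With the strongest circuit lower bound we know of for a function in P \cite{She}, it gives $e^{\Omega(\sqrt d)}$. No argument that examines only Boolean inputs can give more than $O(d2^d)$, since that many neurons interpolate all of $\{0,1\}^d$. By using real inputs we go beyond both bounds.

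\begin{theorem}\label{thm:separation}
For all integers $d,m\geq2$ there is a continuous monotone function $h:[0,1]^d\to[0,1]$ with the following properties.
\begin{itemize}
\item A monotone threshold network $N$, of any depth, with $|N(x)-h(x)|<\frac12$ on $[0,1]^d$ has at least $m^{d-1}/d^d$ neurons in its first layer.
\item For every $\eps\in(0,1)$, some general threshold network $N$ with $3$ layers and $O(d^4m\log m/\eps)$ neurons satisfies $|N(x)-h(x)|\leq\eps$ on $[0,1]^d$.
\end{itemize}
In particular, for $m=4d^2$, monotone networks need at least $d^d$ neurons while $O(d^6\log d/\eps)$ suffice for general networks.
\end{theorem}

Theorem \ref{thm:separation} also gives a separation in each fixed dimension $d\geq3$. As $m$ grows, $s$ general neurons do the work of $s^{d-1-o(1)}$ monotone ones. Our last result shows that in both regimes the exponent has the right order.

\begin{theorem}\label{thm:simulation}
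Let $h:[0,1]^d\to\RR$ be continuous and monotone. Suppose that a general threshold network with $s$ neurons in its first layer is within $\eps$ of $h$ on $[0,1]^d$. Then a monotone threshold network with $4$ layers and at most $2(s+1)^{2d}$ neurons is within $2\eps$ of $h$ on $[0,1]^d$.
\end{theorem}

Hence, among continuous monotone functions that have general approximating networks of polynomial size, the largest possible monotone size is $d^{\Theta(d)}$.

The hard function of \cite{MR} has one additional feature, a Lipschitz constant polynomial in $d$. The Lipschitz constant of ours is exponentially large, and we claim no improvement for the narrower class (see Remark \ref{rem:lipschitz}).

\section{Related work}
Sill \cite{Sill} proved a universal approximation theorem for monotone networks built from minima and maxima of affine functions. For standard neurons, Daniels and Velikova \cite{DV} obtained universality at depth $d+1$, and \cite{MR} lowered the depth to $4$. Sartor, Sinigaglia and Susto \cite{SSS} extended the depth-$4$ result to activations that saturate on alternating sides. Theorem \ref{thm:depth} shows that their depth is optimal as well. For threshold and sigmoid activations, the earlier impossibility results \cite{DV,MR} concern depth $2$. Bakaev, Brunck, Hertrich, Reichman and Yehudayoff \cite{BBHRY} proved depth lower bounds for exact computation by monotone ReLU networks. These networks compute only convex functions, so they are not universal at any depth.

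For networks with unrestricted weights, the study of interpolation goes back to Baum \cite{Baum}, who showed that $O(\lceil n/d\rceil)$ threshold neurons fit binary labels on points in general position. Deeper networks need fewer neurons on well-separated data \cite{Ver,RSPK}. In Baum's bound a larger dimension helps, whereas in Theorem \ref{thm:size} it hurts.

The separation in \cite{MR} rests on the circuit lower bounds of Razborov \cite{Raz}, Alon and Boppana \cite{AB}, and Tardos \cite{Tar}. The gap between monotone and general circuits has since been widened, see \cite{CGRSS,She}. In particular, Sheshadri \cite[Theorem 4]{She} gives a monotone function of $d$ bits in uniform $\mathrm{NC}^2$ that needs monotone circuits of size $2^{\Omega(\sqrt d)}$. Our proof uses no circuit lower bound.

Several of our ingredients come from earlier work. From \cite{MR} we take the last three layers of the interpolating network, the idea of summing a first-layer neuron over several points, and the observation that points with different labels must be told apart by the first layer. Using one half-space for each pair to be separated, as we do for Theorem \ref{thm:simulation}, appears in \cite{SSS}. Definition \ref{def:dominated} is a finite form of a known stochastic order, which compares random vectors through their non-negative linear combinations \cite{MS}. Lemma \ref{lem:forms} adapts the extremal example for the theorem of Doignon, Bell and Scarf \cite{Doi,Bell,Scarf}, a polyhedron in $\RR^r$ with $2^r$ facets and no interior integer point.

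\section{Preliminaries and notation}
We write $[k]=\{1,\dots,k\}$, $e_i$ for the standard basis vectors, $\one$ for the all-ones vector, and $\clip(t)=\min(1,\max(0,t))$. The constants in the $O(\cdot)$ notation of Theorem \ref{thm:separation} and its proof are absolute.

Our model is that of \cite{MR}. A network with $L$ layers, or of depth $L$, is a composition $N=N_L\circ\dots\circ N_1$. The output layer $N_L$ is a real-valued affine function. The other layers are \emph{hidden}, and each of their coordinates is a \emph{neuron}
\[
z\mapsto\tau(\langle w,z\rangle-b),
\]
where $z$ is the output of the preceding layer and $\tau:\RR\to\RR$ is the activation. In particular, only the first layer reads the input. The size of $N$ is its number of hidden neurons. The network is monotone if all activations are non-decreasing and all weights, including those of $N_L$, are non-negative. A threshold network has at least one hidden layer and uses $\tau=\sigma$ throughout. A threshold neuron is \emph{active} when its value is $1$.

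A \emph{monotone half-space} is a set $\{x:\langle w,x\rangle\geq b\}$ with $w\geq0$. The indicators of these sets are exactly the possible first-layer neurons of a monotone threshold network.

\section{A counter-example for three layers}
In this section we prove Theorem \ref{thm:depth}. We look for points labeled $1$ which appear to lie below the points labeled $0$ in every non-negative direction, although none of them is below such a point in the partial order.

\begin{definition}\label{def:dominated}
The points $a_1,\dots,a_p\in\RR^d$ are \emph{dominated} by $b_1,\dots,b_p\in\RR^d$ if for every $w\geq0$ there is a permutation $\pi$ of $[p]$ such that $\langle w,a_k\rangle\leq\langle w,b_{\pi(k)}\rangle$ for all $k\in[p]$.
\end{definition}

\begin{lemma}\label{lem:three}
Let $a_1,\dots,a_q,b_1,\dots,b_q\in[0,1]^d$ and $p\in[q]$. Suppose that any $p$ of the $a_k$ are dominated by any $p$ of the $b_k$. Label $a_1,\dots,a_q,\one$ by $1$, and label $b_1,\dots,b_q,0$ by $0$. Then every monotone network with at most $3$ layers misses one of the labels by at least
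\[
\frac{q-p+1}{2(q+p-1)}.
\]
\end{lemma}
\begin{proof}
Since the identity is an allowed activation, we may assume that the network $N$ has exactly $3$ layers. Regard a neuron of the second layer as a function $g$ of the input. Then $g=\tau\circ F$, where
\[
F(x)=\sum_j c_j\,\tau_j(\langle w_j,x\rangle),\qquad c_j\geq0,\quad w_j\geq0,
\]
and $\tau,\tau_j$ are non-decreasing functions into which we have absorbed the biases.

Renumber the points so that $g(a_1)\geq\dots\geq g(a_q)$ and $g(b_1)\leq\dots\leq g(b_q)$. Applying domination to each $w_j$ separately gives $\sum_{k\leq p}F(a_k)\leq\sum_{k\leq p}F(b_k)$. So $F(a_k)\leq F(b_l)$ for some $k,l\leq p$, and therefore
\[
g(a_p)\leq g(a_k)\leq g(b_l)\leq g(b_p).
\]
It follows that $g(a_k)-g(b_k)\leq0$ for all $k\geq p$. Each of the other $p-1$ differences is at most $g(\one)-g(0)$, since $g$ is monotone. Thus
\begin{equation}\label{eq:linear}
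\sum_{k=1}^q g(a_k)-\sum_{k=1}^q g(b_k)\leq(p-1)\big(g(\one)-g(0)\big).
\end{equation}
This inequality does not depend on the numbering, is linear in $g$, and holds for all constant functions. As $N$ is a constant plus a non-negative combination of second-layer neurons, it satisfies \eqref{eq:linear} too. If $N$ is within $\eps$ of every label, then $q(1-2\eps)\leq(p-1)(1+2\eps)$, which rearranges to the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:depth}]
Setting some inputs to zero leaves a monotone network of the same depth. So it suffices to treat $d=q^2$ and $d=3$, and to let $f$ ignore any further coordinates. We start with the second item, which is simpler.

View $x\in[0,1]^{q^2}$ as a $q\times q$ matrix, and consider the $3$-Lipschitz monotone function
\[
f(x)=\clip\Big(3\max_i\min_j[x]_{ij}-1\Big).
\]
Let $a_i$ equal $\frac23$ in row $i$ and $0$ elsewhere. Let $b_j$ equal $\frac13$ in column $j$ and $1$ elsewhere. Then $f(a_i)=f(\one)=1$ and $f(b_j)=f(0)=0$. Let $w\geq0$ have total sum $1$, row sums $r_i$ and column sums $c_j$, so that
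\[
\langle w,a_i\rangle=\tfrac23r_i,\qquad\langle w,b_j\rangle=1-\tfrac23c_j.
\]
Among any two values $\langle w,a_i\rangle$, the smaller is at most $\frac13$ and the larger is at most $\frac23$. Among any two values $\langle w,b_j\rangle$, the smaller is at least $\frac13$ and the larger is at least $\frac23$. Lemma \ref{lem:three} therefore applies with $p=2$, and gives an error of at least $\frac{q-1}{2(q+1)}=\frac12-\frac1{q+1}$.

For the first item, take the cyclically symmetric configuration
\begin{align*}
a_1&=\tfrac17(2,4,0),& a_2&=\tfrac17(0,2,4),& a_3&=\tfrac17(4,0,2),\\
b_1&=\tfrac17(1,7,3),& b_2&=\tfrac17(3,1,7),& b_3&=\tfrac17(7,3,1),
\end{align*}
and the $7$-Lipschitz monotone function
\[
f(x)=\clip\Big(1+7\max_k\min_j[x-a_k]_j\Big).
\]
Clearly $f(a_k)=f(\one)=1$. Each vector $7(b_l-a_k)$ is a cyclic shift of $(-1,3,3)$, $(1,-3,7)$ or $(5,-1,1)$, so it has a coordinate that is at most $-1$. Hence $f(b_l)=f(0)=0$.

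We check that $a_1,a_2,a_3$ are dominated by $b_1,b_2,b_3$. Let $w\geq0$. If the identity permutation fails, then by symmetry we may assume $\langle w,b_1-a_1\rangle<0$, that is, $[w]_1>3[w]_2+3[w]_3$. In this case $w$ has a positive inner product with each of
\[
7(b_2-a_1)=(1,-3,7),\qquad 7(b_1-a_2)=(1,5,-1),\qquad 7(b_3-a_3)=(3,3,-1),
\]
and the transposition of $1$ and $2$ works. Lemma \ref{lem:three}, with $p=q=3$, gives an error of at least $\frac1{10}$ at one of the eight points.
\end{proof}

\begin{remark}
Depth $d+1$ suffices for universal approximation by \cite{DV}. In the plane, the argument of \cite{MR} shows that monotone networks of depth $2$ obey $N(e_1)+N(e_2)\geq N(\frac12\one)+N(0)$, so they cannot approximate $\min([x]_1,[x]_2)$. Together with Theorem \ref{thm:depth} and \cite[Theorem 5]{MR}, this shows that the least depth at which monotone threshold networks are universal on $[0,1]^d$ is $\min(d+1,4)$, for every $d$.
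\end{remark}

\section{Half the neurons suffice}
We turn to Theorem \ref{thm:size}. The saving takes place in the first layer, so we deal with the other layers at once.

\paragraph{The last three layers}
The following is the construction of \cite{MR}, stated in a form that will also serve for Theorem \ref{thm:simulation}.

\begin{lemma}\label{lem:top}
Suppose we are given $k$ monotone half-spaces. Let each of $R_1,\dots,R_n$ be an intersection of some of them, the empty intersection being $\RR^d$, and let $y_1,\dots,y_n\in\RR$. Then some monotone threshold network $N$ with $4$ layers and $k+2n$ neurons satisfies
\[
N(x)=\max\{y_i:x\in R_i\}\qquad\text{for all }x\in R_1\cup\dots\cup R_n.
\]
\end{lemma}
\begin{proof}
Assume $y_1\leq\dots\leq y_n$, and put $y_0=y_1$. The first layer computes the indicators of the half-spaces. The second computes the indicator $E_i$ of each $R_i$, by comparing a sum of first-layer neurons with the number of summands. The third computes $T_i=\sigma(\sum_{j\geq i}E_j-1)$, and the output is $y_1+\sum_i(y_i-y_{i-1})T_i$. All weights are non-negative. If $j$ is the largest index with $x\in R_j$, then $T_i(x)=1$ exactly for $i\leq j$, and the output is $y_j$.
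\end{proof}

\paragraph{The first hidden layer}
Fix a monotone data set $(x_i,y_i)_{i\in[n]}$. A \emph{cut in direction $k$} is a half-space $\{x:[x]_k\geq t\}$. It \emph{separates} the ordered pair $(i,j)$ if it contains $x_i$ and not $x_j$. A family of cuts is \emph{separating} if every pair $(i,j)$ with $y_i>y_j$ is separated by one of its members. Since $y_i>y_j$ rules out $x_i\leq x_j$, the cuts $\{x:[x]_k\geq[x_i]_k\}$, for $i\in[n]$ and $k\in[d]$, form a separating family. This is the first layer used in \cite{MR}. We discard redundant cuts from it until none is left.

\begin{lemma}\label{lem:minimal}
A separating family that is minimal under inclusion has at most $\frac{d+1}{2}\,n$ cuts.
\end{lemma}
\begin{proof}
Let $c_k$ be the number of cuts in direction $k$. Define $z_i\in\ZZ^d$ by letting $[z_i]_k$ count the cuts in direction $k$ that contain $x_i$. Cuts in one direction are nested, so the family separates $(i,j)$ if and only if $z_i\not\leq z_j$.

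By minimality, each cut is the only one to separate some pair $(i,j)$ with $y_i>y_j$. For the cut with the $s^{\mathrm{th}}$ smallest threshold in direction $k$, this pair satisfies
\begin{equation}\label{eq:private}
y_i>y_j,\qquad[z_i]_k=s,\qquad[z_j]_k=s-1,\qquad z_i\leq z_j+e_k.
\end{equation}
In particular, the \emph{slabs} $\{i:[z_i]_k=s\}$, for $0\leq s\leq c_k$, are all non-empty. Say that $i$ is \emph{alone in direction $k$} if it is the only member of its slab and $0<[z_i]_k<c_k$.

We claim that no index $i$ is alone in two directions $k\neq l$. Suppose otherwise, and apply \eqref{eq:private} to the cut just below the slab of $i$ in direction $k$. The first member of its pair must be $i$, so there is $j$ with $y_j<y_i$ and $z_j\geq z_i-e_k$. As $i$ is alone in direction $l$, we have $[z_j]_l\neq[z_i]_l$, and thus
\[
z_j\geq z_i-e_k+e_l.
\]
In the same way, the cut just above the slab of $i$ in direction $l$ gives $j'$ with $y_{j'}>y_i$ and $z_{j'}\leq z_i+e_l$. As $i$ is alone in direction $k$,
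\[
z_{j'}\leq z_i-e_k+e_l.
\]
Now $y_{j'}>y_j$ and $z_{j'}\leq z_j$, so the family is not separating. This proves the claim.

Let $A_k$ be the number of indices that are alone in direction $k$. If $c_k\geq1$, counting the two outer slabs and the $c_k-1$ inner ones gives
\[
n\geq2+2(c_k-1)-A_k=2c_k-A_k.
\]
The inequality $n\geq 2c_k-A_k$ is trivial if $c_k=0$. By the claim $\sum_kA_k\leq n$, and summing over $k$ yields $2\sum_kc_k\leq dn+n$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:size}]
Take a minimal separating family, and let $R_i$ be the intersection of its cuts that contain $x_i$. Then $x_j\in R_j$, and $x_j\notin R_i$ whenever $y_i>y_j$. The network of Lemma \ref{lem:top} thus has $N(x_j)=y_j$ for every $j$. By Lemma \ref{lem:minimal}, its size is at most $\frac{d+1}2n+2n$.
\end{proof}

\subsection{The first layer must grow with the dimension}
For the lower bound we construct about $dn/2$ pairs of oppositely labeled points, such that no monotone half-space separates two of the pairs. The coordinates of the points will be linear forms evaluated on a box in $\ZZ^r$.

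\begin{lemma}\label{lem:forms}
Let $r,M\geq2$ be integers, and let $D$ be even with $2^{r-1}\leq D\leq2^r$. There are a set $V\subseteq\{0,1\}^r$ of size $D$ and linear forms $\lambda_v:\ZZ^r\to\ZZ$, for $v\in V$, such that:
\begin{enumerate}
\item Each $\lambda_v$ is injective on $[M]^r$.
\item $\lambda_v(u-v)\geq1$ for all distinct $u,v\in V$.
\item For every $z\in\ZZ^r$ there is $v\in V$ with $\lambda_v(z-v)\leq0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Split $\{0,1\}^r$ into $2^{r-2}$ blocks of four points, according to coordinates $3,\dots,r$. Declare $(2^r-D)/2$ of the blocks \emph{short}, and remove from each of them the two points with second coordinate $1$. Let $V$ be what remains. For $v\in V$ put $s_i(v)=(-1)^{[v]_i}$, except that $s_2(v)=s_1(v)$ when $v$ lies in a short block. Define
\[
\lambda_v(z)=\sum_{i=1}^r s_i(v)M^{i-1}[z]_i.
\]
If $z\in\ZZ^r$ is non-zero and its entries are at most $M-1$ in absolute value, then the last non-zero term of this sum is larger in absolute value than all earlier terms together. This gives the first property.

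For the second, let $i$ be the last coordinate in which $u$ and $v$ differ. If $i=2$, they lie in a common block that is not short. So in all cases $s_i(v)=(-1)^{[v]_i}=[u-v]_i$, and $\lambda_v(u-v)$ is a positive integer.

For the third, note that $(-1)^{\clip(t)}(t-\clip(t))\leq0$ for every integer $t$. Put $[v]_i=\clip([z]_i)$ for $i\geq3$. This selects a block, and makes the terms of $\lambda_v(z-v)$ with $i\geq3$ non-positive. If the block is not short, use the same rule for $i=1,2$. If it is short, put $t=[z]_1+M[z]_2$, $[v]_1=\clip(t)$ and $[v]_2=0$. The first two terms then add up to $s_1(v)(t-[v]_1)\leq0$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:size}]
Apply Lemma \ref{lem:forms} with $D=2\lfloor d/2\rfloor$ and $M=\lfloor(n/2)^{1/r}\rfloor$. Here $M\geq2$ because $n\geq4d\geq2^{r+1}$. We work in $\RR^D$, with coordinates indexed by $V$. When $d$ is odd, the remaining coordinate is set to zero.

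For $z'\in[M]^r$ and $z\in[M-1]^r$, define points $Q_{z'}$ and $P_z$ by
\[
[Q_{z'}]_v=\lambda_v(z'),\qquad[P_z]_v=\lambda_v(z+v)+\eta,
\]
where $\eta=\frac1{6R+3}$ and $R=\max_{z'}\|Q_{z'}\|_\infty$. These points are distinct, by the first property and because $\eta\notin\ZZ$. Label each $P_z$ by $1$ and each $Q_{z'}$ by $0$. We have
\begin{equation}\label{eq:difference}
[Q_{z'}-P_z]_u=\lambda_u(z'-z-u)-\eta,
\end{equation}
which by the third property is negative for some $u\in V$. So $P_z\not\leq Q_{z'}$, and the data set is monotone. It has at most $2M^r\leq n$ points. To reach $n$, add points labeled $1$ that lie above all of these.

Let $N$ be an interpolating monotone threshold network, and fix $z\in[M-1]^r$ and $v\in V$. Some first-layer neuron $\sigma(\langle w,x\rangle-b)$ is active at $P_z$ and inactive at $Q_{z+v}$. Otherwise $N_1(P_z)\leq N_1(Q_{z+v})$, and the later layers, being monotone, would give $N(P_z)\leq N(Q_{z+v})$. We show that this neuron determines $(z,v)$.

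As $w\neq0$, we may rescale $w$ and $b$ so that $\sum_u[w]_u=1$. By \eqref{eq:difference} and the second property,
\[
0>\langle w,Q_{z+v}-P_z\rangle\geq(1-[w]_v)-\eta\geq-\eta.
\]
So $[w]_v>1-\eta>\frac12$, which determines $v$. The same display shows that $|b-\langle w,Q_{z+v}\rangle|\leq\eta$. Also $|\langle w,Q_{z+v}\rangle-[Q_{z+v}]_v|\leq2R(1-[w]_v)\leq2R\eta$. Hence
\[
|b-\lambda_v(z+v)|\leq(2R+1)\eta=\tfrac13.
\]
Thus $b$ determines the integer $\lambda_v(z+v)$, and by the first property it determines $z$.

The first layer therefore has at least $D(M-1)^r\geq D\big((n/2)^{1/r}-2\big)^r$ neurons, and the last expression equals \eqref{eq:sizelower}.
\end{proof}

\section{An optimal separation between monotone and arbitrary threshold networks}
The function in Theorem \ref{thm:separation} climbs from $0$ to $1$ within a very short distance of each of about $m^{d-1}$ points of a grid. Any approximating network needs a first-layer hyperplane close to each of these points. A general network can use the $dm$ hyperplanes that define the grid. We tilt the grid so that these hyperplanes have normals of mixed signs, and perturb its spacing so that a hyperplane with a non-negative normal passes near very few of its points. The section has three parts:
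\begin{itemize}
\item We construct the grid, and a monotone function that is steep at many of its points.
\item We bound the sizes of monotone and general networks approximating this function, which proves Theorem \ref{thm:separation}.
\item We convert general networks into monotone ones, which proves Theorem \ref{thm:simulation}.
\end{itemize}

\subsection{The hard function}
Fix $d,m\geq2$. In this section $a_j$ denotes the $j^{\mathrm{th}}$ entry of a tuple $a$ of integers.

\begin{lemma}\label{lem:grid}
There are numbers $\alpha_{j,k}\in[k,k+\frac16]$, for $j\in[d]$ and $k\in[m]$, and $\eta\in(0,\frac12)$ with $\log(1/\eta)=O(d^3\log m)$, with the following property. For all $c_1,\dots,c_d\geq\frac1d$ and $b\in\RR$, at most $d!$ tuples $a\in[m]^d$ satisfy
\[
\Big|\sum_{j=1}^d c_j\alpha_{j,a_j}-b\Big|\leq3\eta.
\]
\end{lemma}
\begin{proof}
A \emph{pattern} consists of a non-empty set $J=\{j_1<\dots<j_r\}\subseteq[d]$ and tuples $a^0,\dots,a^r\in[m]^J$ such that
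\[
a^i_{j_i}\notin\{a^0_{j_i},\dots,a^{i-1}_{j_i}\}\qquad\text{for every }i\in[r].
\]
There are at most $B=2^dm^{d(d+1)}$ patterns. To each we attach the square matrix with rows
\[
\Big(1,\ \alpha_{j_1,a^i_{j_1}},\ \dots,\ \alpha_{j_r,a^i_{j_r}}\Big),\qquad i=0,\dots,r.
\]
Regard its determinant as a polynomial in the $\alpha_{j,k}$. Each variable occurs in at most one column, so the polynomial has degree at most one in each variable. It is not identically zero: if the $r$ variables on the diagonal are set to $1$ and all others to $0$, the matrix becomes lower triangular with unit diagonal.

The product of these determinants is a non-zero polynomial of degree at most $B$ in each variable. Such a polynomial cannot vanish on a whole product of sets of size $B+1$ \cite[Lemma 2.1]{Alon}. So we may choose $\alpha_{j,k}\in k+\frac1{6B}\{0,1,\dots,B\}$ for which all the determinants are non-zero. Each is then at least $(6B)^{-d}$ in absolute value. Define $\eta$ by
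\[
1/\eta=4d\,(d+1)!\,\big(6B(m+1)\big)^d,
\]
so that $\log(1/\eta)=O(d^3\log m)$.

Fix $c_1,\dots,c_d\geq\frac1d$. We prove by induction on $r$ that, for all $J\subseteq[d]$ of size $r$ and all $b\in\RR$, the set
\[
T=\Big\{a\in[m]^J:\Big|\sum_{j\in J}c_j\alpha_{j,a_j}-b\Big|\leq3\eta\Big\}
\]
has at most $r!$ elements. For $r=0$ there is only the empty tuple, so let $r\geq1$.

Suppose that every coordinate takes at least $r+1$ values on $T$. We can then choose $a^0,\dots,a^r\in T$, one after the other, to form a pattern. Its matrix has entries in $[1,m+1]$, and maps $(-b,c_{j_1},\dots,c_{j_r})$ to a vector with entries in $[-3\eta,3\eta]$. Cramer's rule gives
\[
c_{j_1}\leq(6B)^d\,(d+1)!\,(m+1)^d\cdot3\eta=\frac3{4d},
\]
a contradiction. So some coordinate $j\in J$ takes at most $r$ values on $T$. For each such value, absorb $c_j\alpha_{j,a_j}$ into $b$ and apply the induction hypothesis to $J\setminus\{j\}$. This gives $|T|\leq r\cdot(r-1)!$. The case $J=[d]$ is the lemma.
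\end{proof}

\paragraph{Tilted coordinates}
Put $\Lambda=2(m+1)$, and make the invertible linear change of variables
\begin{equation}\label{eq:tilt}
t_j(x)=\Lambda\Big([x]_j-\frac1{2d}\sum_{i=1}^d[x]_i\Big),\qquad\text{equivalently}\qquad\Lambda[x]_j=t_j(x)+\frac1d\sum_{i=1}^dt_i(x).
\end{equation}
With the numbers of Lemma \ref{lem:grid}, let $\alpha_j:\RR\to\RR$ satisfy $\alpha_j(k)=\alpha_{j,k}$ for $k\in[m]$, fix every other integer, and be affine between consecutive integers. Its slopes lie in $[\frac56,\frac76]$, so it is an increasing bijection. Set
\[
u_j(x)=\alpha_j^{-1}(t_j(x)).
\]
The points of our grid are those at which every $u_j$ is an integer. Since $\alpha_j$ fixes $0$, $m+1$ and $\pm\Lambda$, equation \eqref{eq:tilt} has two consequences. If $x\in[0,1]^d$, then $|u_j(x)|\leq\Lambda$ for all $j$. If $u_j(x)\in[0,m+1]$ for all $j$, then $x\in[0,1]^d$.

\paragraph{The function}
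The sum of the entries of $a\in[m]^d$ takes at most $dm$ values. So we can fix an integer $K$ for which
\[
A=\Big\{a\in[m]^d:\sum_ja_j=K\Big\}\qquad\text{satisfies}\qquad|A|\geq\frac{m^{d-1}}d.
\]
Let $\delta(u)$ be the distance from $u\in\RR$ to the nearest integer, and define
\[
\rho(x)=\sum_{j=1}^d\big(\delta(u_j(x))+\eta\big),\qquad H(x)=\frac12+\frac{3}{\rho(x)}\Big(\sum_{j=1}^du_j(x)-K\Big),\qquad h=\clip\circ H.
\]
As $\rho\geq d\eta$, the function $h$ is continuous. Its level sets are described by sums of univariate functions. Namely, for $\theta\in[0,1]$ put $\psi_\theta(u)=u+\frac{1-2\theta}6(\delta(u)+\eta)$. This is a continuous piecewise affine function with slopes in $[\frac56,\frac76]$, and
\begin{equation}\label{eq:level}
\Phi_\theta(x):=\sum_{j=1}^d\psi_\theta(u_j(x))-K=\frac{\rho(x)}3\big(H(x)-\theta\big).
\end{equation}

\begin{lemma}\label{lem:monotone}
The function $h$ is monotone.
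\end{lemma}
\begin{proof}
The slopes of $\psi_\theta\circ\alpha_j^{-1}$ lie in $[\frac57,\frac75]$. Raising $[x]_i$ by $s>0$ raises $t_i$ by $\Lambda s(1-\frac1{2d})$ and lowers every other $t_j$ by $\frac{\Lambda s}{2d}$. The change in $\Phi_\theta$ is therefore at least
\[
\Lambda s\Big(\frac57\Big(1-\frac1{2d}\Big)-\frac75\cdot\frac{d-1}{2d}\Big)\geq\Lambda s\Big(\frac57-\frac7{10}\Big)>0.
\]
So $\Phi_\theta$ is monotone. By \eqref{eq:level}, $\{h\geq\theta\}=\{\Phi_\theta\geq0\}$ for every $\theta\in(0,1]$. All these sets are closed upwards, which proves the lemma.
\end{proof}

\subsection{Proving the separation}
\paragraph{Monotone networks are large}

\begin{lemma}\label{lem:lower}
If a monotone threshold network $N$ satisfies $|N-h|<\frac12$ on $[0,1]^d$, then its first layer has at least $|A|/d!$ neurons.
\end{lemma}
\begin{proof}
Fix $a\in A$, and let $x^+,x^-\in[0,1]^d$ be the points with $u_j(x^\pm)=a_j\pm\eta$ for all $j$. Then $\sum_ju_j(x^\pm)-K=\pm d\eta$ and $\rho(x^\pm)=2d\eta$. So $h(x^+)=1$ and $h(x^-)=0$, which forces $N(x^+)\neq N(x^-)$. Hence some first-layer neuron $\sigma(\langle w,x\rangle-b)$ takes different values at $x^+$ and $x^-$. Assign $a$ to this neuron.

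We have $w\geq0$ and $w\neq0$, so we may rescale $w$ and $b$ to make $\sum_j[w]_j=\Lambda$. By \eqref{eq:tilt},
\[
\langle w,x\rangle=\sum_{j=1}^dc_jt_j(x),\qquad\text{where}\quad c_j=\frac{[w]_j}\Lambda+\frac1d\geq\frac1d\quad\text{and}\quad\sum_{j=1}^dc_j=2.
\]
The number $b$ lies between $\langle w,x^-\rangle$ and $\langle w,x^+\rangle$, and $|t_j(x^\pm)-\alpha_{j,a_j}|\leq\frac76\eta$. Therefore
\[
\Big|\sum_{j=1}^dc_j\alpha_{j,a_j}-b\Big|\leq\frac73\eta\leq3\eta.
\]
The numbers $c_j$ and $b$ depend only on the neuron. By Lemma \ref{lem:grid}, each neuron is assigned at most $d!$ elements of $A$.
\end{proof}

\paragraph{General networks are small}
To approximate $h$, it is enough to know each $u_j$ up to an error that is small compared with $\delta(u_j)+\eta$. This takes only a logarithmic number of thresholds around each integer.

\begin{lemma}\label{lem:upper}
For every $\eps\in(0,1)$ there is a general threshold network $N$, with $3$ layers and $O(dm\log(1/\eta)/\eps)$ neurons, such that $|N-h|\leq\eps$ on $[0,1]^d$.
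\end{lemma}
\begin{proof}
Put $M=\lceil1/\eps\rceil$, $\gamma=\frac1{7M}$ and $I=\lceil\log(1/\eta)/\log(1+\gamma)\rceil$. Let $\beta_i=\eta((1+\gamma)^i-1)$, so that $\beta_0=0$, $\beta_I\geq1-\eta>\frac12$ and $\beta_{i+1}-\beta_i=\gamma(\beta_i+\eta)$. The set
\[
G=\{k\pm\beta_i:\ k\in\ZZ,\ |k|\leq\Lambda,\ 0\leq i\leq I\}
\]
has $O(m\log(1/\eta)/\eps)$ elements. For $|u|\leq\Lambda$, let $\kappa(u)$ be the largest element of $G$ that is at most $u$. If $\beta_i\leq\delta(u)<\beta_{i+1}$, then $u$ lies in a closed interval of length $\beta_{i+1}-\beta_i$ with both ends in $G$. Thus
\begin{equation}\label{eq:round}
0\leq u-\kappa(u)\leq\gamma(\delta(u)+\eta).
\end{equation}

The first layer consists of the neurons $\sigma(t_j(x)-\alpha_j(g))$, for $j\in[d]$ and $g\in G$. Such a neuron is active exactly when $u_j(x)\geq g$. By telescoping over the elements of $G$ in increasing order, any function of $\kappa(u_j(x))$ is, on $[0,1]^d$, an affine combination of these neurons. The same is then true of
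\[
\widetilde\Phi_\theta(x)=\sum_{j=1}^d\psi_\theta\big(\kappa(u_j(x))\big)-K.
\]
Since $\psi_\theta$ is $\frac76$-Lipschitz, \eqref{eq:round} gives
\begin{equation}\label{eq:error}
|\widetilde\Phi_\theta(x)-\Phi_\theta(x)|\leq\frac76\gamma\rho(x)=\frac{\rho(x)}3\cdot\frac1{2M}.
\end{equation}

The second layer consists of the neurons $\sigma(\widetilde\Phi_{\theta_i}(x))$, where $\theta_i=(i-\frac12)/M$ and $i\in[M]$. The output $N(x)$ is their average. By \eqref{eq:level} and \eqref{eq:error}, neuron $i$ is active if $H(x)\geq\frac iM$ and inactive if $H(x)<\frac{i-1}M$. So $N(x)=h(x)$ when $H(x)<0$ or $H(x)\geq1$. Otherwise $\frac kM\leq H(x)<\frac{k+1}M$ for some integer $0\leq k<M$, and $N(x)\in\{\frac kM,\frac{k+1}M\}$. In all cases $|N(x)-h(x)|\leq\frac1M\leq\eps$. The network has $d|G|+M$ neurons.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:separation}]
The function $h$ is continuous, takes values in $[0,1]$, and is monotone by Lemma \ref{lem:monotone}. Since $d!\leq d^{d-1}$, Lemma \ref{lem:lower} gives the lower bound $m^{d-1}/(d\cdot d!)\geq m^{d-1}/d^d$. The upper bound follows from Lemma \ref{lem:upper} and $\log(1/\eta)=O(d^3\log m)$. For $m=4d^2$ the lower bound equals $4^{d-1}d^{d-2}$, which is at least $d^d$ because $2^{d-1}\geq d$.
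\end{proof}

\begin{remark}\label{rem:lipschitz}
The Lipschitz constant of $h$ is at least of order $1/\eta$. An exponentially large constant is unavoidable for an exponential lower bound on the first layer. Indeed, the grid construction of \cite[Theorem 5]{MR} approximates an $L$-Lipschitz monotone function within $\eps$, and its first layer contains only $O(d\lceil L\sqrt d/\eps\rceil)$ distinct neurons.
\end{remark}

\subsection{From general networks to monotone networks}
\begin{proof}[Proof of Theorem \ref{thm:simulation}]
Partition $[0,1]^d$ into non-empty cells $C_1,\dots,C_n$ according to the output of the first layer of the given network. The cells are convex, and the network is constant on each. By the standard count for hyperplane arrangements, $s$ closed half-spaces in $\RR^d$ produce at most $\sum_{i\leq d}\binom si\leq(s+1)^d$ membership patterns.\footnote{After all the half-spaces are enlarged slightly, each original pattern is attained on an open set. So the usual bound on the number of open regions applies.} Thus $n\leq(s+1)^d$.

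Let $y_i$ and $Y_i$ be the minimum and maximum of $h$ on the closure $\overline{C_i}$. On $C_i$ the function $h$ is within $\eps$ of a constant, so by continuity $Y_i-y_i\leq2\eps$.

Suppose that $y_i>Y_j$. As $h$ is monotone, the closed convex set $\overline{C_i}+[0,\infty)^d$ is disjoint from the compact convex set $\overline{C_j}$. So some closed half-space $S_{ij}$ contains the former and misses the latter. It contains a translate of $[0,\infty)^d$, and hence it is a monotone half-space. There are at most $\binom n2$ such pairs $(i,j)$.

Let $R_i=\bigcap_{j:\,Y_j<y_i}S_{ij}$, and let $N$ be the network of Lemma \ref{lem:top} for the sets $R_i$ and the values $y_i$. It has at most $\binom n2+2n\leq2n^2$ neurons. Let $x\in C_j$. Then $x\in R_j$, so $N(x)\geq y_j$. Also $x\notin R_i$ whenever $y_i>Y_j$, so $N(x)\leq Y_j$. Both $N(x)$ and $h(x)$ lie in $[y_j,Y_j]$, and therefore $|N(x)-h(x)|\leq2\eps$.
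\end{proof}

\section{Conclusion}
We have determined three costs of restricting a threshold network to non-negative weights. From dimension three onwards, interpolation and universal approximation require exactly four layers. Large data sets require $\frac d2+O(1)$ neurons per point in the worst case. A general network of polynomial size that approximates a continuous monotone function can be replaced by a monotone one of size $d^{O(d)}$, with twice the error, and size $d^{\Omega(d)}$ is sometimes necessary.

Some questions remain. In fixed dimension, Theorems \ref{thm:separation} and \ref{thm:simulation} place the exponent of the worst blow-up between $d-1$ and $2d$, and we do not know its value. The bounds of Theorem \ref{thm:size} do not match when $n$ is comparable to $d$. Our size lower bounds use that the input is read only by the first layer, and only through thresholds, so skip connections and continuous activations call for other arguments. Finally, it would be interesting to know whether a separation of $2^{\Omega(d)}$ holds for a function with a polynomial Lipschitz constant.

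\end{document}
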